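\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nr}{\mathcal{N}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\CL}{C_{\mathcal L}}

\begin{document}

\title{A short proof of the convergence rates\\ for smooth $k$-means change-point detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fischer and Picard obtained the rate of the $k$-means estimator of a change-point in high-dimensional Gaussian data, both for a fixed truncation of the data and for one selected by Lepski's method. We give a short proof of these results.

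The difference between the values of the criterion at two dates is a sum of products of independent Gaussian variables. One Chernoff bound for this sum yields both regimes of the rate, without distinguishing cases. In its maximal form, it covers all truncation levels at once, and the adaptive theorem then follows from the triangle inequality. The constants are explicit, and Lepski's tuning constant may be taken equal to $16$.
\end{abstract}

\section{Introduction}

\subsection{Change-point estimation in high dimension}

Suppose that $n$ vectors of $\R^d$ are observed in succession, and that their mean changes once. Locating the change is a clustering problem with two classes made of consecutive observations, and $k$-means amounts to least squares. When $d$ is large, it is natural to keep only the first $T$ coordinates. Two questions arise:
\begin{itemize}
\item[(1)] How does the error depend on $T$?
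\item[(2)] Can $T$ be chosen from the data without damaging the rate?
\end{itemize}
Both were answered by \citet{FP18}, in a preprint later published as \citet{FP20}; all our comparisons and numberings refer to the preprint. Their rate has a fast regime, free of the dimension, and a slow regime, linear in $T$. They observe that it matches the minimax rate of \citet{KL08} up to a logarithm. Under a Sobolev condition, they reach the fast regime adaptively by the method of \citet{Lep91}.

Their proof expands the criterion into Gaussian and chi-square terms. It then treats three ranges of the parameters separately, using several tail inequalities and conditioning for the cross terms. The adaptive result needs three more lemmas and a union bound over $T$.

Non-asymptotic localization bounds are also given by \citet{VFLR23} for $d=1$, and by \citet{WS18} and \citet{MGT24} for high-dimensional estimators based on projection and on thresholding. These works do not cover the theorems considered here, and none of their results is used below.

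\subsection{Main results and organization of the paper}

We prove Proposition~1, Theorem~1, Corollary~1 and Theorem~2 of \citet{FP18}, for the same estimators and under no additional assumption. The simplification comes from two observations.

First, we never separate the signal from the noise in the criterion. Comparing a candidate date with the true one means comparing, in each coordinate, the squares of two Gaussian variables $X$ and $X'$ \emph{with the same variance}. Now $X^2-X'^2=(X-X')(X+X')$, and the two factors are independent. The Laplace transform is therefore explicit, and it contains both regimes.

Second, the coordinates are independent, so this Laplace transform gives a supermartingale indexed by $T$. A data-dependent $T$ then costs nothing.

The tools are classical. The Laplace transform of a product of Gaussian variables goes back to \citet{Cr36}, and the maximal inequality is that of \citet{Vi39}; see \citet{HRMS20} for its use in Chernoff bounds. Bounding pairwise errors by the Laplace transform of a quadratic form is standard in noncoherent signal detection (see, e.g., \citealp{Do03}). The description of CUSUM statistics by unit contrast vectors appears for instance in \citet{BCF19}. The independence of a sum and a difference of two univariate CUSUM statistics is implicit in Example~3.3 of \citet{KLHMB20}. For Lepski's rule we keep the plan of Fischer and Picard: show that the selected level is not too large and retains half of the squared gap. Our contribution is the way these ingredients are combined.

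Section~\ref{sec:model} presents the model and the results for a fixed $T$, and Section~\ref{sec:adapt} the adaptive result. Section~\ref{sec:proofs} contains the proofs. They rely only on two elementary inequalities, proved in Section~\ref{sec:app}.

\section{Change-point model}\label{sec:model}

The observations are
\begin{equation}\label{eq:model}
Y_i=\theta^-\I_{\{i\le n\tau\}}+\theta^+\I_{\{i>n\tau\}}+\eta_i,\qquad 1\le i\le n,
\end{equation}
where $\theta^-,\theta^+\in\R^d$ and the $\eta_i$ are i.i.d.\ $\Nr(0,\sigma^2I_d)$. As in the proofs of \citet{FP18}, we take $m:=n\tau\in\{2,\dots,n-2\}$. (The law of the data depends on $\tau$ only through $\lfloor n\tau\rfloor$, so $\tau$ is identified only on the grid.)

Vectors of $\R^d$ are completed by zeros beyond the coordinate $d$. For such a vector $z$ and an interval $I$, we write $\|z\|_I^2=\sum_{j\in I}z_j^2$. Set
\[
\delta=\theta^+-\theta^-,\qquad \Delta=\|\delta\|_{[1,d]},\qquad \Delta_T=\|\delta\|_{[1,T]}.
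\]

\subsection{Conditions}

\paragraph{Condition [Edge-out].} For some $\eps\in(0,1/2)$, we have $\eps<\tau<1-\eps$.

\paragraph{Condition [$\Theta(s,L)$].} For some $s,L>0$, we have $\|\theta^\pm\|_{[K,\infty)}\le LK^{-s}$ for all integers $K\ge1$.

\medskip
The second condition will be used only through its consequence
\begin{equation}\label{eq:tail}
\|\delta\|^2_{[K,\infty)}\le 4L^2K^{-2s}\quad(K\ge1),\qquad\text{in particular}\quad \Delta^2\le4L^2.
\end{equation}

\subsection{Smooth estimation of $\tau$}

For an integer $T\ge1$, let $\hat k(T)$ be the smallest minimizer, over $k\in\{2,\dots,n-2\}$, of
\begin{equation}\label{eq:crit}
\sum_{j=1}^T\Bigg[\sum_{i\le k}\Big(Y_{i,j}-\frac1k\sum_{l\le k}Y_{l,j}\Big)^2+\sum_{i>k}\Big(Y_{i,j}-\frac1{n-k}\sum_{l>k}Y_{l,j}\Big)^2\Bigg],
\end{equation}
and let $\hat\tau(T)=\hat k(T)/n$. Any $T>d$ acts as $T=d$. The rate is expressed by
\[
\Psi_n(T,D)=\frac{\sigma^2}{nD^2}\Big(1\vee\frac{\sigma^2T}{nD^2}\Big),\qquad D>0.
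\]
All the results come from the following bound, which is uniform in $T$.

\begin{proposition}\label{prop}
Assume [Edge-out]. For all $D>0$, $x>0$ and all integers $K\ge1$,
\[
P\Big(\exists\,T\le K:\ \Delta_T\ge D\ \text{ and }\ |\hat\tau(T)-\tau|\ge x\,\Psi_n(K,D)\Big)\le n\exp\Big(-\frac{\eps^2x}{40}\Big).
\]
\end{proposition}

\subsection{Consequences of Proposition \ref{prop}}

From now on, $\gamma>0$ is arbitrary and
\[
\kappa=\frac{160(\gamma+2)}{\eps^2}.
\]

\begin{theorem}\label{th:fixed}
Assume [Edge-out], and let $T\ge1$ be an integer.
\begin{itemize}
\item[(i)] If $\Delta_T>0$, then
\[
P\big(|\hat\tau(T)-\tau|\ge\kappa\ln(n)\Psi_n(T,\Delta_T)\big)\le n^{-\gamma}.
\]
\item[(ii)] If [$\Theta(s,L)$] holds and $\Delta^2\ge8L^2(T+1)^{-2s}$, then
\[
P\big(|\hat\tau(T)-\tau|\ge\kappa\ln(n)\Psi_n(T,\Delta)\big)\le n^{-\gamma}.
\]
When also $\Delta^2\ge\sigma^2T/n$, this is the fast rate, since $\Psi_n(T,\Delta)=\sigma^2/(n\Delta^2)$.
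\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Assume [Edge-out] and [$\Theta(s,L)$], and set $T_s=(8L^2n/\sigma^2)^{\frac1{1+2s}}$. If $\Delta^2\ge(\sigma^2/n)^{\frac{2s}{1+2s}}(8L^2)^{\frac1{1+2s}}$, then
\[
P\Big(|\hat\tau(\lfloor T_s\rfloor)-\tau|\ge\kappa\frac{\sigma^2\ln(n)}{n\Delta^2}\Big)\le n^{-\gamma}.
\]
\end{corollary}

\begin{rem}
Parts (i) and (ii) contain, respectively, Proposition~1 and Theorem~1 of \citet{FP18}, and Corollary~\ref{cor} contains their Corollary~1. These authors also require the squared gap to exceed a multiple of $\sigma^2\ln(n)/n$. We do not need this requirement, although the bounds are informative only when it holds.
\end{rem}

\section{Adaptive choice of $T$}\label{sec:adapt}

\subsection{Surrogate data}

The level is selected from a contrast between the two halves of the sample:
\[
Z=\frac1n\Big(\sum_{i>\lceil n/2\rceil}Y_i-\sum_{i\le\lfloor n/2\rfloor}Y_i\Big).
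\]
For even $n$ this is the vector of Fischer and Picard; for odd $n$ the middle observation is left out. In both cases,
\begin{equation}\label{eq:Z}
Z=\big(\tau\wedge(1-\tau)\big)\,\delta+\zeta,
\end{equation}
where the $\zeta_j$ are independent centered Gaussian variables of variance at most $\sigma^2/n$.

\subsection{Lepski's procedure}

Given a tuning constant $\CL$, let $w=\CL\,\sigma^2\ln(d\vee n)/n$ and
\[
\hat T=\min\Big\{k\ge1:\ \|Z\|^2_{[p,q]}\le qw\ \text{ whenever } k\le p\le q\le d\Big\}.
\]
The restriction $q\le d$ can be dropped, because $Z_j=0$ for $j>d$.

\begin{theorem}\label{th:adapt}
Assume [Edge-out] and [$\Theta(s,L)$]. Let $\CL\ge16$ and
\[
R=\frac{5(2\gamma+3)}{\eps^2}\,(4L^2\vee\CL).
\]
If $\Delta^2\ge R\big(\sigma^2\ln(d\vee n)/n\big)^{\frac{2s}{1+2s}}$, then
\[
P\Big(|\hat\tau(\hat T)-\tau|\ge\kappa\frac{\sigma^2\ln(n)}{n\Delta^2}\Big)\le n^{-\gamma}.
\]
\end{theorem}

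\begin{rem}
This contains Theorem~2 of \citet{FP18}. Their further hypotheses $n/\sigma^2\ge\alpha\ln d$ and $\Delta^2\ge2c\,\sigma^2\ln(n)/n$ need not be assumed. Their proof asks that $\CL$ be at least $16$ and also exceed quantities depending on $L$, $s$, $\alpha$ and $\gamma$. Here the single choice $\CL=16$ works for all values of the parameters.
\end{rem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop}}

It is enough to consider levels $T\le d$. Fix a candidate date $k\ne m$.

\paragraph{The criterion as a sum of products.}
For $0<l<n$, let $u_l\in\R^n$ be the unit vector obtained by centering and normalizing $(\I_{\{i>l\}})_{i\le n}$. For $l\le l'$, the two centered indicators have scalar product $l(n-l')/n$. Hence
\[
1-\langle u_l,u_{l'}\rangle^2=1-\frac{l(n-l')}{l'(n-l)}=\frac{n(l'-l)}{l'(n-l)}\ge\frac{l'-l}n.
\]
Thus $\rho=\langle u_k,u_m\rangle$ lies in $(0,1)$, and $r=\sqrt{1-\rho^2}$ satisfies
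\begin{equation}\label{eq:r}
r^2\ge|k/n-\tau|.
\end{equation}

Let $Y_{\cdot j}=(Y_{i,j})_{i\le n}$ and $X_{l,j}=\langle u_l,Y_{\cdot j}\rangle/\sigma$. The bracket in \eqref{eq:crit} is the squared distance from $Y_{\cdot j}$ to the plane spanned by the constants and $u_k$. By Pythagoras' theorem, $\hat k(T)$ therefore maximizes $l\mapsto\sum_{j\le T}X_{l,j}^2$.

Up to a constant vector, the mean of $Y_{\cdot j}$ is $\sigma\mu_ju_m$, where $\mu_j=\sqrt{n\tau(1-\tau)}\,\delta_j/\sigma$. So $(X_{m,j},X_{k,j})$ is Gaussian, with means $(\mu_j,\rho\mu_j)$, unit variances and covariance $\rho$. It follows that the variables
\[
U_j=\frac{X_{m,j}-X_{k,j}}{\sqrt{2(1-\rho)}},\qquad V_j=\frac{X_{m,j}+X_{k,j}}{\sqrt{2(1+\rho)}},\qquad j\le d,
\]
are all independent and Gaussian with unit variance. Their means are $a_j=\mu_j\sqrt{(1-\rho)/2}$ and $b_j=\mu_j\sqrt{(1+\rho)/2}$, so that
\[
a_j^2+b_j^2=\mu_j^2,\qquad 2a_jb_j=r\mu_j^2.
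\]
Since $X_{m,j}^2-X_{k,j}^2=2rU_jV_j$,
\begin{equation}\label{eq:prod}
\hat k(T)=k\quad\Longrightarrow\quad\sum_{j\le T}U_jV_j\le0.
\end{equation}

\paragraph{The Chernoff bound.}
Set
\[
A=\frac{\eps nD^2}{2\sigma^2},\qquad \lambda=\frac{rA}{2(A+K)}\in(0,r).
\]
Lemma~\ref{lem:product} gives
\[
\ln Ee^{-\lambda U_jV_j}\le c_j:=\frac{\lambda^2-\lambda(r-\lambda)\mu_j^2}{2(1-\lambda^2)}.
\]
Suppose that some $T\le K$ satisfies $\Delta_T\ge D$ and $\hat k(T)=k$. Then $\sum_{j\le T}\mu_j^2\ge A$, because $\tau(1-\tau)\ge\eps/2$. With \eqref{eq:prod}, we get
\[
\sum_{j\le T}(-\lambda U_jV_j-c_j)\ge\frac{\lambda rA-\lambda^2(A+K)}{2(1-\lambda^2)}\ge\frac{r^2A^2}{8(A+K)}.
\]
Moreover,
\[
\frac{A+K}{A^2}\le\Big(\frac2\eps+\frac4{\eps^2}\Big)\Psi_n(K,D)\le\frac5{\eps^2}\Psi_n(K,D).
\]
Lemma~\ref{lem:ville} and \eqref{eq:r} now yield
\[
P\big(\exists\,T\le K:\ \Delta_T\ge D,\ \hat k(T)=k\big)\le\exp\Big(-\frac{\eps^2\,|k/n-\tau|}{40\,\Psi_n(K,D)}\Big).
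\]
Summing over the at most $n$ dates $k$ with $|k/n-\tau|\ge x\Psi_n(K,D)$ ends the proof.\qed

\subsection{Proofs of Theorem \ref{th:fixed} and Corollary \ref{cor}}

Part (i) follows from Proposition~\ref{prop} with $K=T$, $D=\Delta_T$ and $x=\kappa\ln n$.

Next, take $D=\Delta/\sqrt2$ and $x=(\kappa/4)\ln n$. As $\Psi_n(K,\Delta/\sqrt2)\le4\Psi_n(K,\Delta)$, we obtain, for every $K\ge1$,
\begin{equation}\label{eq:half}
P\Big(\exists\,T\le K:\ \Delta_T^2\ge\frac{\Delta^2}2,\ |\hat\tau(T)-\tau|\ge\kappa\ln(n)\Psi_n(K,\Delta)\Big)\le n^{-\gamma-1}.
\end{equation}
In part (ii), \eqref{eq:tail} gives $\Delta^2-\Delta_T^2\le4L^2(T+1)^{-2s}\le\Delta^2/2$, so \eqref{eq:half} applies with $K=T$.

The hypothesis of the corollary reads $\Delta^2\ge8L^2T_s^{-2s}=\sigma^2T_s/n$. Since $\Delta^2\le4L^2$, it forces $T_s\ge1$, and $T=\lfloor T_s\rfloor$ meets both conditions on $\Delta$ in (ii).\qed

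\subsection{Proof of Theorem \ref{th:adapt}}

\paragraph{A deterministic level.}
Let $t>0$ solve $4L^2t^{-2s}=tw$. By the assumption on $\Delta$,
\[
tw=(4L^2)^{\frac1{1+2s}}w^{\frac{2s}{1+2s}}\le(4L^2\vee\CL)\Big(\frac{\sigma^2\ln(d\vee n)}n\Big)^{\frac{2s}{1+2s}}\le\frac{\eps^2\Delta^2}{5(2\gamma+3)}.
\]
In particular $4L^2t^{-2s}\le\Delta^2\le4L^2$, so $t\ge1$. The integer $K=\lceil(2\gamma+2)t\rceil$ thus lies between $t$ and $(2\gamma+3)t$, and \eqref{eq:tail} gives
\begin{equation}\label{eq:K}
K\ge2\gamma+2,\qquad\|\delta\|^2_{[K,\infty)}\le Kw\le\frac{\eps^2\Delta^2}5.
\end{equation}

\paragraph{The noise.}
Let $\Omega$ be the event that $\|\zeta\|^2_{[1,q]}\le qw/4$ for all $q\ge K$. The variables $\xi_j=n\zeta_j^2/(4\sigma^2)$ satisfy $Ee^{\xi_j}\le\sqrt2\le\sqrt n$. Outside $\Omega$, since $\CL\ge16$, some $q\ge K$ satisfies $\sum_{j\le q}\xi_j\ge q\ln n$. Lemma~\ref{lem:ville}, with $c_j=\frac12\ln n$ and $y=\frac K2\ln n$, gives
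\[
P(\Omega^c)\le n^{-K/2}\le n^{-\gamma-1}.
\]

\paragraph{Conclusion.}
On $\Omega$, for $K\le p\le q$, we deduce from \eqref{eq:Z} and \eqref{eq:K} that
\[
\|Z\|_{[p,q]}\le\tfrac12\|\delta\|_{[K,\infty)}+\|\zeta\|_{[1,q]}\le\sqrt{qw}.
\]
Hence $\hat T\le K$. The definition of $\hat T$ then gives $\|Z\|_{[\hat T,K]}\le\sqrt{Kw}$, so
\[
\eps\|\delta\|_{[\hat T,K]}\le\|Z\|_{[\hat T,K]}+\|\zeta\|_{[1,K]}\le\tfrac32\sqrt{Kw}.
\]
Using \eqref{eq:K} again and $\eps<1/2$,
\[
\Delta^2-\Delta_{\hat T}^2\le\Big(\frac9{4\eps^2}+1\Big)Kw\le\frac{5Kw}{2\eps^2}\le\frac{\Delta^2}2.
\]
Finally, $K\sigma^2/n\le Kw\le\Delta^2$, so $\Psi_n(K,\Delta)=\sigma^2/(n\Delta^2)$. On $\Omega$, the event in the theorem thus implies the event in \eqref{eq:half}, with $T=\hat T$. Its probability is at most $2n^{-\gamma-1}\le n^{-\gamma}$.\qed

\section{Appendix: two classical inequalities}\label{sec:app}

\paragraph{Product of two Gaussian variables.}

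\begin{lemma}\label{lem:product}
If $U\sim\Nr(a,1)$ and $V\sim\Nr(b,1)$ are independent and $0<\lambda<1$, then
\[
\ln Ee^{-\lambda UV}\le\frac{\lambda^2(1+a^2+b^2)-2\lambda ab}{2(1-\lambda^2)}.
\]
\end{lemma}

\begin{proof}
Integrating first in $U$, then in $V$,
\begin{align*}
Ee^{-\lambda UV}=Ee^{-\lambda aV+\lambda^2V^2/2}
&=\frac1{\sqrt{2\pi}}\int_\R e^{-(1-\lambda^2)v^2/2+(b-\lambda a)v-b^2/2}\,dv\\
&=\frac1{\sqrt{1-\lambda^2}}\exp\Big(\frac{\lambda^2(a^2+b^2)-2\lambda ab}{2(1-\lambda^2)}\Big).
\end{align*}
It remains to use $-\ln(1-\lambda^2)\le\lambda^2/(1-\lambda^2)$.
\end{proof}

\paragraph{Maximal form of the Chernoff bound.}

\begin{lemma}\label{lem:ville}
Let $(\xi_j)$ be a finite or infinite sequence of independent real variables, with $\ln Ee^{\xi_j}\le c_j<\infty$. For every $y>0$,
\[
P\Big(\exists\,T:\ \sum_{j\le T}(\xi_j-c_j)\ge y\Big)\le e^{-y}.
\]
\end{lemma}

\begin{proof}
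The process $M_T=\exp\sum_{j\le T}(\xi_j-c_j)$ is a positive supermartingale with $M_0=1$. If $S$ is the first time at which $M_S\ge e^y$, then $e^yP(S\le T)\le EM_{S\wedge T}\le1$ for every $T$.
\end{proof}

\end{document}
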